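\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{I_{\succeq}}

\begin{document}
\begin{frontmatter}

\title{Optimal regularity of a point chosen from the positive semidefinite interval of a matrix pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how regularly a number $\mu$ with $A+\mu B\succeq0$ can depend on $A$, when $B$ is a fixed indefinite symmetric matrix of order $n$ and such a number exists. If $B$ is nonsingular, the best H\"older exponent of a rule $A\mapsto\mu$ on bounded sets is $1$ for $n=2$, is $2/3$ for Lorentzian signature and $n\ge3$, and is $1/2$ otherwise. If, in addition, $A$ is a $C^\infty$ function of finitely many parameters, then $\mu$ can be chosen of class $C^\infty$ for $n=2$, locally $C^{1,1}$ for $n=3$, and locally Lipschitz for $n\ge4$. Polynomial families with at most three parameters exclude $C^2$ for $n=3$ and $C^1$ for $n\ge4$. For $n=3$, no rule that looks at one pencil at a time can guarantee even $C^1$. If $B$ is singular, continuity may be impossible. The results limit the stability of every method for the {\em hard-case} of the generalized trust region subproblem.
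\end{abstract}

\begin{keyword}
Positive semidefinite interval \sep Matrix pencil \sep S-lemma \sep Smooth selection \sep Generalized trust region subproblem
\MSC[2020] 15A22 \sep 26E10 \sep 90C20 \sep 90C31
\end{keyword}
\end{frontmatter}

\section{Introduction}
For two matrices $A,B$ in the space $\mathcal S^n$ of real symmetric matrices of order $n$, put
\[
\I(A,B)=\{\mu\in\R: A+\mu B\succeq0\},\qquad K_B=\{A\in\mathcal S^n:\I(A,B)\ne\emptyset\}.
\]
The interval $\I(A,B)$ contains the optimal Lagrange multipliers of the generalized trust region subproblem (GTRS), in which a quadratic function with quadratic part $A$ is minimized under one quadratic constraint with quadratic part $B$ \cite{More}. Nguyen and Nguyen \cite{NN} compute this interval from an eigenvalue problem of order $n$. They cover the {\em hard-case}, where it may be a single point, and they allow singular matrices. We determine how far such a computation can be improved in its dependence on the data.

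There are two versions of this question. A {\em rule} is any function $\sigma:K_B\to\R$ with $\sigma(A)\in\I(A,B)$. A {\em selection} for a family $A:\Omega\to K_B$, $\Omega\subset\R^d$, is any function with $\mu(t)\in\I(A(t),B)$ for all $t$. A rule sees one pencil, whereas a selection may use the whole family.

Earlier work on parameter-dependent multipliers mostly concerns the strict inequality $A+\mu B\succ0$; see Bliman \cite{Bliman}, Cimpri\v c \cite{Cimpric} and Ishihara et al.\ \cite{IKB}. In that case constants work locally, so smooth selections exist. For the nonstrict inequality there are two general tools. First, an eigenvalue with a Jordan block of order two can move by the square root of a perturbation \cite{MBO}. This does not determine what happens to the best rule under perturbations that stay in $K_B$. Second, when $B$ is nonsingular, $\det(A(t)+\mu B)$ has only real roots. Bronshtein's theorem \cite{Bronshtein,PR} makes them locally Lipschitz for data of class $C^{n-1,1}$, but does not say whether one can do better between two roots. Fefferman, Israel and Luli \cite{FIL} give a general criterion for the existence of smooth selections. To our knowledge, the optimal regularity for pencils has not been determined.

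We obtain the following answer for every indefinite $B$, with $p$ positive and $q$ negative eigenvalues. All regularity statements are local, and $C^{1,1}$ means that the gradient is Lipschitz.
\begin{center}\small
\begin{tabular}{lll}
$B$ & best rule & selection for a $C^\infty$ family\\ \hline
nonsingular, $n=2$ & linear & $C^\infty$\\
nonsingular, $n=3$ & H\"older $2/3$ & $C^{1,1}$, not always $C^2$\\
nonsingular, $n\ge4$, $\min(p,q)=1$ & H\"older $2/3$ & Lipschitz, not always $C^1$\\
nonsingular, $\min(p,q)\ge2$ & H\"older $1/2$ & Lipschitz, not always $C^1$\\
singular & discontinuous & not always continuous
\end{tabular}
\end{center}
The counterexamples in the last column are polynomial and have at most three parameters, so that column is sharp for each $d\ge3$.

The main work is the case $n=3$ (Theorems \ref{lower} and \ref{main}). It says that a smooth family of nonnegative univariate quartics has a $C^{1,1}$ family of positive semidefinite Gram matrices, but need not have a $C^2$ one. No rule can deliver this regularity, since for $n\ge3$ every rule fails to be $C^1$ along some polynomial family (Theorem \ref{lip}).

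Our proof adapts the scheme of rescaling and induction on the dimension by which Fefferman and Phong \cite{FP} write a nonnegative smooth function as a sum of squares of $C^{1,1}$ functions. Their step of minimizing over one variable destroys the form of a pencil, and we replace it by a normal form that preserves it. The obstruction to $C^2$ uses the quartic of Choi and Lam \cite{CL}, in the way that Bony et al.\ \cite{BBCP} use forms which are not sums of squares.

\section{Choosing a point of $\I(A,B)$ by a rule}
Throughout, $B$ is indefinite and $\|\cdot\|$ is the spectral norm. A simultaneous congruence preserves $\I(A,B)$, and replacing $B$ by $-B$ reflects it. If $B=I_p\oplus(-I_q)\oplus0$, then $|\mu|\le\|A\|$ on $\I(A,B)$. We call $z$ {\em isotropic} if $z^TBz=0$. Clearly
\begin{equation}\label{iso}
z^TAz\ge0\quad\text{for all }A\in K_B\text{ and all isotropic }z.
\end{equation}

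If $B_0$ is indefinite and $A$ stays in a bounded set, then $\I(A\oplus kI,B_0\oplus B_1)=\I(A,B_0)$ for a large constant $k$. Hence examples are needed only for the smallest matrices $B$ of each type. We build them from
\[
E=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
N(c,m)=\begin{pmatrix}c&-m\\-m&1\end{pmatrix},\quad
T(a,b,e)=\begin{pmatrix}0&b&0\\b&e+a^2/4&-a/2\\0&-a/2&1\end{pmatrix}
\]
and $B_3=1\oplus E$. Schur complements give, for $c\ge0$,
\begin{align}
\I(N(c,m),E)&=[m-\sqrt c,\ m+\sqrt c\,],\label{N}\\
\I(T(a,b,e),B_3)&=\left\{\theta:\begin{pmatrix}\theta&b\\b&e+a\theta-\theta^2\end{pmatrix}\succeq0\right\}.\label{T}
\end{align}

\begin{thm}\label{rule}
Let $B\in\mathcal S^n$ be indefinite.
\begin{enumerate}
\item If $n=2$, there is a linear rule.
\item Let $B$ be nonsingular and $n\ge3$. Put $\gamma=2/3$ if $\min(p,q)=1$, and $\gamma=1/2$ otherwise. Some rule is H\"older continuous with exponent $\gamma$ on every bounded subset of $K_B$. Conversely, there are $c>0$ and bounded sequences $A_k\ne A_k'$ with $\|A_k-A_k'\|\to0$ whose intervals are singletons at distance at least $c\|A_k-A_k'\|^\gamma$.
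\item If $B$ is singular, some polynomial family in $K_B$, defined near $0\in\R^2$, has no selection continuous at $0$. In particular, no rule is continuous.
\end{enumerate}
\end{thm}

\begin{proof}
1. For $B=E$ take $\sigma(A)=-A_{12}$.

2. Let $B=I_p\oplus(-I_q)$, let $A,A'\in K_B$ have norm at most $R$, and put $\delta=\|A-A'\|$. Write $U(A)=\max\I(A,B)$ and $M=A+U(A)B$. There is a vector $v$ with
\begin{equation}\label{ker}
|v|=1,\qquad Mv=0,\qquad v^TBv\le0,
\end{equation}
since otherwise $M+sB\succ0$ for small $s>0$. Suppose that $s=U(A')-U(A)>0$. The matrix $X=M+sB+\delta I$ is positive semidefinite and has norm at most $4R$. Hence
\[
s-\delta\le|Xv|\le(\|X\|\,v^TXv)^{1/2}\le2\sqrt{R\delta}.
\]
So the rule $U$ has exponent $1/2$.

Now let $q=1$ and write $A=\left(\begin{smallmatrix}H&h\\h^T&*\end{smallmatrix}\right)$. We use the multiplier of the trust region subproblem on the sphere, cf.\ \cite{MS}:
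\[
\sigma(A)=\min\{\mu: H+\mu I\succeq0,\ |h^Tu|\le|(H+\mu I)u|\text{ for all }u\}.
\]
Put $G=H+\sigma(A)I$. The second condition says that $h=-Gx$ for some $|x|\le1$. We may take $|x|=1$. This follows from minimality if $G\succ0$, and by adding a kernel vector otherwise. Then $z=(x,1)$ is isotropic, and by \eqref{iso}
\[
A+\sigma(A)B=\begin{pmatrix}G&-Gx\\-x^TG&x^TGx+z^TAz\end{pmatrix}\succeq0.
\]
Thus $\sigma$ is a rule, and $\|G\|\le2R$. Let $s=3\delta+2(R\delta^2)^{1/3}$. For a unit vector $u$ and $m=|Gu|$,
\[
|(G+sI)u|^2\ge m^2+\frac{sm^2}{R}+s^2\ge m^2+m\sqrt{2s^3/R}+\frac{s^2}2\ge(m+2\delta)^2 .
\]
It follows that $\sigma(A)+s$ satisfies both conditions for $A'$. So $\sigma(A')\le\sigma(A)+s$, which gives the exponent $2/3$.

For the converse let $s\downarrow0$. Since $\theta(3s^4-\theta^2)-2s^6=-(\theta-s^2)^2(\theta+2s^2)$, the matrices $T(0,\sqrt2s^3,3s^4)$ and $T(0,0,0)$ have the intervals $\{s^2\}$ and $\{0\}$ with respect to $B_3$. Their distance is of order $s^3$. With respect to $E\oplus E$, the matrices
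\[
N(0,0)\oplus N(s^2,s)\quad\text{and}\quad N(s^2,0)\oplus N(0,s)
\]
have the intervals $\{0\}$ and $\{s\}$, and their distance is $s^2$.

3. Take $B=E\oplus0$, $h=t_1^2+t_2^2$ and
\[
A(t)=\begin{pmatrix}1&0&h\\0&1&t_1^2\\h&t_1^2&h^2\end{pmatrix}.
\]
The interval is $[-1,1]$ at $t=0$. For $t\ne0$ a Schur complement shows that it is $\{t_1^2/h\}$, and $t_1^2/h$ has no limit at $0$.
\end{proof}

A family defined on an open set cannot stop at the boundary of $K_B$. For this reason rules behave better along smooth families than Theorem \ref{rule} suggests.

\begin{thm}\label{lip}
Let $B\in\mathcal S^n$ be nonsingular and indefinite.
\begin{enumerate}
\item[(i)] If $\Omega$ is open and $A:\Omega\to K_B$ is locally $C^{1,1}$, then both endpoints of $\I(A(t),B)$ are locally Lipschitz.
\item[(ii)] If $n\ge3$, then for every rule $\sigma$ there is a polynomial family $A$ in $K_B$, defined near the origin of $\R$ or $\R^2$, such that $\sigma\circ A$ is not $C^1$.
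\end{enumerate}
\end{thm}

\begin{proof}
(i) By symmetry it suffices to treat the right endpoint for $B=I_p\oplus(-I_q)$. Let $t,t'$ lie in a small closed ball in $\Omega$. Put $h=|t-t'|\le1$ and $X=A(t')-A(t)$, and suppose that $s=U(A(t'))-U(A(t))>0$. Take $M$ and $v=(v_+,v_-)\in\R^p\times\R^q$ as in \eqref{ker} for $A(t)$, and let $\beta=-v^TBv\ge0$.

The vector $z=(v_+,v_-|v_+|/|v_-|)$ is isotropic, and $|z-v|\le\beta$. The function $\phi=z^TA(\cdot)z$ is nonnegative by \eqref{iso}, and $\phi(t)=z^TMz\le C\beta^2$. A nonnegative $C^{1,1}$ function satisfies Glaeser's inequality $|\nabla\phi|\le C\sqrt\phi$ on compact subsets of its domain \cite{Glaeser}. Therefore $z^TXz\le Ch(\beta+h)$.

The vector $w=v-hBv$ satisfies $|w-z|\le\beta+h$, $w^TMw\le Ch^2$ and $w^TBw\le-(\beta+h)$. Since $\|X\|\le Ch$, we obtain
\[
0\le w^T(M+X+sB)w\le Ch(\beta+h)-s(\beta+h).
\]
Thus $s\le Ch$.

(ii) Take $B=B_3$ and put
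\[
\theta_1(\tau)=\sigma\big(0\oplus N(\tau^2,0)\big),\qquad
\theta_2(t_1,t_2)=\sigma\big(0\oplus N(t_2^2,t_2+t_1^2)\big).
\]
The two intervals contain $0$ and $t_1^2$, respectively, so both functions are defined. Both are nonnegative and vanish at the origin. If both were $C^1$, their derivatives would vanish there. Then \eqref{N} would give the contradiction
\[
t_1^2=\theta_2(t_1,0)=\theta_2(t_1,-t_1^2)+o(t_1^2)=\theta_1(t_1^2)+o(t_1^2)=o(t_1^2).\qedhere
\]
\end{proof}

\section{Choosing a point of $\I(A,B)$ along a family}
We first give the examples that limit all selections, whether or not they come from a rule.

\begin{thm}\label{lower}
Let $B\in\mathcal S^n$ be nonsingular and indefinite, with $n\ge3$. There is a polynomial family in $K_B$, defined near $0\in\R^3$, which has
\begin{enumerate}
\item[(i)] no $C^1$ selection near $0$, if $n\ge4$;
\item[(ii)] no selection that is twice differentiable at $0$, if $n=3$.
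\end{enumerate}
\end{thm}

\begin{proof}
(i) We may assume $p\ge q$. Then $p\ge3$ or $p=q=2$. For $B=E\oplus I_2$, the family $N(t_1^2,0)\oplus(t_1)\oplus(-t_1)$ has the interval $\{|t_1|\}$.

For $B=E\oplus E$ put $h=t_1^2+t_2^2$ and
\[
A(t)=N(t_3^2,0)\oplus N\big((t_3-h)^2,t_1^2\big).
\]
The intervals of the two blocks meet, because $t_1^2\le h\le|t_3|+|t_3-h|$. Every selection has $\mu(t_1,t_2,0)=0$ and $\mu(t_1,t_2,h)=t_1^2$. If $\mu$ were $C^1$, the mean value theorem would give $t_1^2/h\to\partial_3\mu(0)$ as $(t_1,t_2)\to0$. This limit does not exist.

(ii) Take $B=B_3$, $e=t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2$ and $A(t)=T(0,\sqrt2\,t_1t_2t_3,e)$. By \eqref{T} the interval is given by
\begin{equation}\label{CL}
0\le\theta\le\sqrt e,\qquad\theta(e-\theta^2)\ge2(t_1t_2t_3)^2.
\end{equation}
It contains $\theta=|t_1t_2t_3|^{2/3}$, since the inequality of arithmetic and geometric means gives $e\ge3\theta^2$.

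Suppose that a selection $\theta$ is twice differentiable at $0$. As $\theta=O(|t|^2)$, the functions $s^{-2}\theta(st)$ converge to a quadratic form as $s\to0$. By homogeneity this form satisfies \eqref{CL}. It is nonnegative and vanishes on the coordinate axes, so it is zero. This violates \eqref{CL} at $t=(1,1,1)$.
\end{proof}

In the rest of this section we show that a $C^{1,1}$ selection exists for every smooth family when $n=3$ and $B$ is nonsingular. We need Malgrange's preparation and division theorems.

\begin{lem}[{\cite[Theorems 7.5.5 and 7.5.6]{Hormander}}]\label{malg}
Let $\Delta(y,\zeta)$ be real and smooth near $0\in\R\times\R^m$, and let $\Delta(y,0)$ vanish to order exactly $k$ at $y=0$. Near the origin the following hold, with real smooth functions.
\begin{enumerate}
\item[(i)] $\Delta=uW$, where $u(0)\ne0$ and $W=y^k+\sum_{i<k}w_i(\zeta)y^i$ with $w_i(0)=0$.
\item[(ii)] Every real smooth $f$ has the form $f=v\Delta+\sum_{i<k}r_i(\zeta)y^i$.
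\end{enumerate}
\end{lem}

Let $\Ball_r$ be the closed ball of radius $r$ about $0\in\R^d$. A {\em matrix problem} is a smooth map $A:\Ball_1\to K_{B_3}$, with intervals $J(t)=\I(A(t),B_3)$. For a constant $\eps\in(0,1]$ and $a,b,e\in C^\infty(\Ball_1)$ put
\[
Q(\theta,t)=e+a\theta-\eps\theta^2,\qquad F(\theta,x,t)=\theta x^2+2bx+Q(\theta,t),
\]
\[
J(t)=\{\theta: F(\theta,x,t)\ge0\text{ for all }x\in\R\}=\{\theta:\theta\ge0,\ Q\ge0,\ \theta Q\ge b^2\}.
\]
This set is an interval, because $F$ is concave in $\theta$. We call $(\eps,a,b,e)$ a {\em scalar problem} if $J(t)\ne\emptyset$ for all $t$. For $\eps=1$, $J(t)$ is the interval \eqref{T}.

Every $\theta\in J(t)$ satisfies $\eps\theta\le(a^2+4\eps|e|)^{1/2}$ and $0\le4\eps Q\le a^2+4\eps e$. If $a<0$, it also satisfies $0\le Q\le e-|a|\theta$. Hence every scalar problem satisfies
\begin{align}
&a^2+4\eps e\ge0,\qquad \eps^2b^2\le(a^2+4\eps|e|)^{3/2},\label{F1}\\
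&e\ge0\quad\text{and}\quad4|a|b^2\le e^2\qquad\text{wherever }a<0.\label{F2}
\end{align}
Boundedness and convergence of problems refer to $C^\infty(\Ball_1)$. A limit of scalar problems may have $\eps=0$, but it still satisfies \eqref{F1} and \eqref{F2}.

We call a set of problems {\em good} if there are $r,C>0$ such that each member has a selection on $\Ball_r$ with $C^{1,1}$ norm at most $C$. We shall use repeatedly that
\begin{equation}\label{cpt}
\text{\parbox{0.8\textwidth}{a bounded set is good if every convergent sequence in it has a good subsequence.}}
\end{equation}
Otherwise we could choose a $j$th member that fails for $r=1/j$, $C=j$, and apply the Arzel\`a--Ascoli theorem.

Next we rescale. Give weights $\omega_i>0$ to the functions $u_i$ of a problem, and put
\[
\rho(t)=\max_i\ \max_{0\le k<\omega_i}|D^ku_i(t)|^{1/(\omega_i-k)}.
\]
The {\em blow-up} at a point $t_0$ with $\rho_0=\rho(t_0)>0$ consists of the functions $\rho_0^{-\omega_i}u_i(t_0+\rho_0t)$. We use three choices of weights.
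\begin{enumerate}
\item[(W1)] For a scalar problem with $\eps=1$, the functions $a,b,e$ have weights $1,\frac52,3$, and the blow-up is given $\eps=\rho_0$.
\item[(W2)] For a scalar problem with $\eps=1$, they have weights $2,3,4$, and the blow-up is given $\eps=1$.
\item[(W3)] For a matrix problem, all entries have weight $2$.
\end{enumerate}
In each case the blow-up has the intervals $\rho_0^{-2}J(t_0+\rho_0t)$. To see this, consider $\rho_0^{-3}F(\rho_0^2\theta,\rho_0^{1/2}x,\cdot)$ for (W1) and $\rho_0^{-4}F(\rho_0^2\theta,\rho_0x,\cdot)$ for (W2). In each case $0\in J(t)$ wherever $\rho(t)=0$.

\begin{lem}\label{glue}
Fix one of {\rm(W1)--(W3)} and $0<r\le\frac12$. Let $\mathcal P$ be a bounded set of problems with $\rho\le\frac12$ on $\Ball_r$, and let $\mathcal P'$ be the set of their blow-ups at points of $\Ball_r$. Then $\mathcal P'$ is bounded, and all its limits have $\rho(0)=1$. If $\mathcal P'$ is good, so is $\mathcal P$.
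\end{lem}

\begin{proof}
In a blow-up, the derivatives of order $k<\omega_i$ have size at most $1$ at the origin. Those of order $k\ge\omega_i$ acquire a factor $\rho_0^{k-\omega_i}\le1$. So $\mathcal P'$ is bounded. The function $\rho$ of a blow-up is $\rho(t_0+\rho_0t)/\rho_0$. These functions are equicontinuous and equal $1$ at the origin. Hence, for some $c>0$,
\begin{equation}\label{slow}
\tfrac12\rho(t_0)\le\rho(t)\le2\rho(t_0)\qquad\text{if }|t-t_0|\le c\rho(t_0).
\end{equation}

Let $\mathcal P'$ be good, and fix a member of $\mathcal P$. After decreasing $c$, each ball in \eqref{slow} carries a selection $\theta_{t_0}$ with $|D^l\theta_{t_0}|\le C\rho(t_0)^{2-l}$ for $l=0,1,2$ (almost everywhere for $l=2$). In $Z=\{t\in\Ball_r:\rho(t)>0\}$ choose a maximal set of centres $t_k$ whose balls of radii $c\rho(t_k)/10$ are disjoint. By \eqref{slow}, the balls of radii $c\rho(t_k)/2$ cover $Z$, and those of radii $c\rho(t_k)$ have bounded overlap. So there is a partition of unity $\chi_k$ on $Z$, subordinate to the latter balls, with $|D^l\chi_k|\le C\rho(t_k)^{-l}$ for $l\le2$.

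Put $\theta=\sum\chi_k\theta_{t_k}$ on $Z$ and $\theta=0$ on $\Ball_r\setminus Z$. By convexity this is a selection, and $|D^l\theta|\le C\rho^{2-l}$ on $Z$. By \eqref{slow}, $c\rho(t)$ is at most the distance from $t$ to the zero set of $\rho$. Thus $\theta\in C^{1,1}(\Ball_r)$, with a bound independent of the member.
\end{proof}

If a sequence converges to a limit with $\rho(0)=0$, then Lemma \ref{glue} applies to a tail of the sequence for every small $r$. The next lemma is the inductive step.

\begin{lem}\label{step}
Let $d\ge1$. Assume that in dimension $d-1$ every bounded set of scalar problems with $\eps=1$ is good. Let a sequence of scalar problems in dimension $d$ converge to $(\eps_0,a,b,e)$, where
\begin{align}
&\eps_0>0\quad\text{or}\quad\nabla a(0)\ne0,\label{H1}\\
&\big(a(0),e(0),\nabla e(0),D^2e(0)\big)\ne0.\label{H2}
\end{align}
Then it has a good subsequence.
\end{lem}

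\begin{proof}
We begin with the standard device of placing a subsequence on a smooth curve. Write $P_j\to P$, and pass to a subsequence with $\|P_j-P\|_{C^j}\le2^{-j^2}$. Take a smooth $\chi:\R\to[0,1]$ supported in $(\frac34,\frac54)$ with $\chi(1)=1$. Then $P+\sum_j\chi(2^js)(P_j-P)$ is smooth in $(t,s)$. It equals $P_j$ at $s_j=2^{-j}$ and $P$ at $s=0$. We denote it by $(\eps,a,b,e)$, where $\eps$ depends only on $s$. It suffices to find selections with uniformly bounded $C^{1,1}$ norms in $t$, for $(t,s_j)$ in a neighbourhood of the origin.

\medskip\noindent{\bf Case 1} {\em $(a(0),e(0))\ne0$.}
In a scalar problem, $\{\theta\ge0:Q\ge0\}$ is the interval between the two largest roots of the cubic $\theta Q$. On this interval the cubic is maximal at
\[
\theta^*=\frac{a+\sqrt{a^2+3\eps e}}{3\eps},
\]
so $\theta^*\in J$. If $\eps_0>0$, then $a^2+3\eps e>0$ at the origin by \eqref{F1}, and $\theta^*$ is smooth. If $a(0)<0$, then $\theta^*=e/(\sqrt{a^2+3\eps e}-a)$ is again smooth. Otherwise $\eps_0=0$ and $a(0)\ge0$, and \eqref{H1} and \eqref{F2} give $e(0)>0$ if $a(0)=0$. A large constant $\theta$ then satisfies $Q>0$ and $\theta Q>b^2$ near the origin.

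\medskip
From now on $a(0)=e(0)=0$. Then also $b(0)=0$. This follows from \eqref{F1} if $\eps_0>0$, and otherwise from \eqref{F2} along a ray on which $a$ has negative derivative.

\medskip\noindent{\bf Case 2} {\em $\nabla e(0)\ne0$.}
Now \eqref{F1} forces $\eps_0=0$, so $\nabla a(0)\ne0$. By \eqref{F2}, $\nabla e(0)=-\theta_0\nabla a(0)$ with $\theta_0>0$. Choose linear coordinates $t=(y,t')$ with $a_y(0)>0$, and put $\zeta=(t',s)$. For $\theta>0$ let $\Phi=Q-b^2/\theta$. This function is concave in $\theta$, and $\theta\in J$ exactly when $\Phi\ge0$.

At $(\theta,y,\zeta)=(\theta_0,0,0)$ we have $\Phi_\theta=\Phi_y=\Phi_{\theta\theta}=0$ and $\Phi_{\theta y}=a_y>0$. The implicit function theorem gives a smooth critical point $(\theta_c(\zeta),y_c(\zeta))$ of $\Phi$ in the variables $(\theta,y)$. The critical value is the maximum of $\Phi(\cdot,y_c,\zeta)$. For $s=s_j$ it is nonnegative, because $J\neq\emptyset$. (If $0\in J$, then $b=0$ and $\Phi\to e\ge0$ as $\theta\downarrow0$.)

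Choose $k$ with $\Phi_{yy}+2k\Phi_{\theta y}>0$ at $(\theta_0,0,0)$. Near that point $\Phi$ is convex along the line
\[
\theta=\theta_c(\zeta)+k\big(y-y_c(\zeta)\big),
\]
so its minimum on the line is at $y_c$. This formula is the required selection.

\medskip\noindent{\bf Case 3} {\em $\nabla e(0)=0$ and $D^2e(0)\ne0$.}
Here $D^2e(0)\succeq0$ and $\nabla b(0)=0$. If $\nabla a(0)\ne0$, this follows from \eqref{F2} along the rays on which $a$ has negative derivative, which fill an open half-space. Otherwise $\eps_0>0$, and it follows from \eqref{F1}. We can therefore choose linear coordinates $t=(y,t')$ such that, with $\zeta=(t',s)$,
\begin{equation}\label{jet}
a(y,0)=2\alpha y+O(y^2),\qquad b(y,0)=O(y^2),\qquad e(y,0)=y^2+O(y^3),
\end{equation}
and $\eps_0+\alpha^2>0$. We eliminate $y$ in four steps.

\smallskip\noindent{\em (a) Data polynomial in $y$.}
The discriminant of the cubic $\theta Q-b^2$ is
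\[
\Delta=a^2e^2+4\eps e^3+4a^3b^2+18\eps aeb^2-27\eps^2b^4.
\]
By \eqref{jet}, $\Delta(y,0)=4(\eps_0+\alpha^2)y^6+O(y^7)$. Write $\Delta=uW$ as in Lemma \ref{malg}, and divide $a$, $b$ and $e-W^2$ by $W^3$. The remainders $\hat a,\hat b,\hat e$ are polynomials in $y$ with coefficients smooth in $\zeta$, and
\begin{equation}\label{hat}
a-\hat a=O(W^3),\qquad b-\hat b=O(W^3),\qquad e-\hat e=W^2+O(W^3).
\end{equation}
They still satisfy \eqref{jet}. Define $\hat Q,\hat F,\hat\Delta$ from $(\eps,\hat a,\hat b,\hat e)$.

\smallskip\noindent{\em (b) The normal form.}
We look for smooth functions $g_0,g_1,g_2$ of $(y,\zeta)$, and smooth functions $\tilde a,\tilde b,\tilde e$ of $\zeta$ alone, such that
\begin{equation}\label{nf}
\hat F=(g_0+g_1x+g_2\theta)^2+\tilde F(\vartheta,\xi),\qquad
\tilde F=\vartheta\xi^2+2\tilde b\xi+\tilde e+\tilde a\vartheta-\vartheta^2,
\end{equation}
where
\[
\lambda=(\eps+g_2^2)^{1/2},\qquad\vartheta=\lambda(\theta-g_1^2),\qquad\xi=\lambda^{-1/2}(x-g_1g_2).
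\]
The coefficients of $\theta x^2$, $x^2$, $\theta x$ and $\theta^2$ agree automatically. The other three coefficients give
\begin{equation}\label{sys}
\begin{aligned}
\hat a&=2g_0g_2+\lambda\tilde a+g_1^2(g_2^2+2\lambda^2),\\
\hat b&=g_0g_1+\lambda^{-1/2}\tilde b+g_1^3g_2,\\
\hat e&=g_0^2+\tilde e-2\lambda^{-1/2}g_1g_2\tilde b-\lambda g_1^2\tilde a-g_1^4(g_2^2+\lambda^2).
\end{aligned}
\end{equation}

Let $\mathcal H$ be the Banach algebra of real power series in $y$ with absolutely summable coefficients. The right side of \eqref{sys} is a smooth $\mathcal H^3$-valued function of $\eps$, $g\in\mathcal H^3$ and $w=(\tilde a,\tilde b,\tilde e)\in\R^3$, near the point $\eps=\eps_0$, $g=(y,0,\alpha)$, $w=0$. Its value at this point is $(2\alpha y,0,y^2)$, and its derivative in $(g,w)$ is
\begin{equation}\label{der}
(\dot g,\dot w)\mapsto\big(2y\dot g_2+2\alpha\dot g_0+\lambda\dot w_1,\ \ y\dot g_1+\lambda^{-1/2}\dot w_2,\ \ 2y\dot g_0+\dot w_3\big).
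\end{equation}
This map is bijective, since $\mathcal H=y\mathcal H\oplus\R$. By the implicit function theorem, \eqref{sys} has a locally unique solution that depends smoothly on $\eps$ and on data near $(2\alpha y,0,y^2)$.

To bring our data into this range, replace them by
\[
\kappa^{-2}\hat a(\kappa^2y,\zeta),\qquad\kappa^{-3}\hat b(\kappa^2y,\zeta),\qquad\kappa^{-4}\hat e(\kappa^2y,\zeta).
\]
By \eqref{jet}, these are close to $(2\alpha y,0,y^2)$ in $\mathcal H^3$ if we first fix a small $\kappa>0$ and then take $\zeta$ small. The scaling can be undone, because \eqref{sys} is homogeneous when $g_0,g_1,g_2$ have weights $2,1,0$ and both triples of data have weights $2,3,4$. This proves \eqref{nf} near the origin.

We also need the solution at $\zeta=0$. The right side of \eqref{sys} maps the subspace $\{w=0;\ g_0,g_1\in y\mathcal H\}$ into $y\mathcal H\times y^2\mathcal H\times y^2\mathcal H$, and \eqref{der} is a bijection between these two subspaces. For $\zeta=0$ the data lie in the second one. So, for small $\kappa$, local uniqueness gives
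\begin{equation}\label{base}
w(0)=0,\qquad g_0(0,0)=g_1(0,0)=0,\qquad\partial_yg_0(0,0)\ne0.
\end{equation}

\smallskip\noindent{\em (c) The reduced intervals are nonempty.}
Fix a small $\zeta=(t',s_j)$. We claim that the quartic
\[
f(\xi)=\max_\vartheta\tilde F(\vartheta,\xi)=\tfrac14(\xi^2+\tilde a)^2+2\tilde b\xi+\tilde e
\]
is nonnegative. Suppose that its minimum is $-\eta<0$. Then $\tilde F$ has a critical point $(\vartheta_0,\xi_0)$ with value $-\eta$. By \eqref{base}, the numbers $\vartheta_0,\xi_0,\eta$ tend to $0$ with $\zeta$. Put
\[
\theta=g_1^2+\vartheta_0/\lambda,\qquad x=g_1g_2+\lambda^{1/2}\xi_0,
\]
as functions of $y$. By \eqref{base}, $g_0+g_1x+g_2\theta$ vanishes at some small $y$. At this point \eqref{nf} gives $\hat F=-\eta$ and $\hat F_\theta=\hat F_x=0$.

The identity $\theta\hat Q-\hat b^2=\theta\hat F-\hat F_x^2/4$ now shows that this cubic and its derivative are both $O(\eta)$ at $\theta$. The discriminant of a cubic is invariant under translation, and each of its terms contains the constant or the linear coefficient. Hence $\hat\Delta=O(\eta)$. By \eqref{hat}, $uW=\hat\Delta+O(W^2)$, and so $W=O(\eta)$. Using \eqref{hat} again,
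\[
F=-\eta+O(\eta^2),\qquad F_\theta=O(\eta^2).
\]
The gradient of $F_\theta=x^2+a-2\eps\theta$ in $(\theta,y)$ is close to $(-2\eps_0,2\alpha)\ne0$. Moving $(\theta,y)$ by $O(\eta^2)$, we reach a point where $F_\theta=0$ and $F<0$. By concavity, $F<0$ for this $x$ and $y$ and for every $\theta$. Thus $P_j$ has an empty interval, a contradiction.

So $f\ge0$, and $f=|G|^2$ for a complex quadratic $G$ with leading coefficient $\frac12$. Since $f$ has no cubic term, $\operatorname{Re}G=\frac12(\xi^2+\tilde a)-\vartheta$ for some real $\vartheta$. For this $\vartheta$ we have $\tilde F(\vartheta,\cdot)=f-(\operatorname{Re}G)^2\ge0$.

\smallskip\noindent{\em (d) The selection.}
By (c), for large $j$ the data $(1,\tilde a,\tilde b,\tilde e)$ at $s=s_j$ form a bounded set of scalar problems on a fixed ball in $\R^{d-1}$. We dilate this ball and apply the hypothesis. This gives selections $\vartheta_j(t')$ on a fixed smaller ball, with uniformly bounded $C^{1,1}$ norms. By \eqref{nf}, the function $\hat\theta=g_1^2+\vartheta_j/\lambda$ satisfies $\hat F(\hat\theta,x)\ge0$ for all $x$. Since $0\le\vartheta_j\le(\tilde a^2+4|\tilde e|)^{1/2}$, \eqref{base} shows that $\hat\theta\to0$ as $(y,\zeta)\to0$. Then \eqref{hat} gives
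\[
F(\hat\theta+W^2,x)-\hat F(\hat\theta,x)=W^2\big(x^2+o(1)\,x+1+o(1)\big),
\]
where the terms $o(1)$ do not depend on $x$. Near the origin the right side is nonnegative for all $x$. Hence $\hat\theta+W^2$ is the required selection.
\end{proof}

\begin{lem}\label{scalar}
In every dimension $d$, every bounded set of scalar problems with $\eps=1$ is good.
\end{lem}

\begin{proof}
For $d=0$ this is the bound $0\le\theta\le(a^2+4|e|)^{1/2}$. Let $d\ge1$ and assume the result for $d-1$. By \eqref{cpt} it suffices to treat a sequence converging to some $(1,a,b,e)$. If \eqref{H2} holds, Lemma \ref{step} applies. So assume that $a(0)=0$ and $e=O(|t|^3)$.

Suppose first that $\nabla a(0)\ne0$. Along the rays on which $a$ has negative derivative, \eqref{F2} gives $b^2=O(|t|^5)$. Thus $b$, $\nabla b$ and $D^2b$ vanish at $0$, and $\rho(0)=0$ for (W1). This argument did not use the value of $\eps$. Now apply Lemma \ref{glue} with (W1), choosing $r$ so small that the gradients of the functions $a$ in a tail of the sequence stay away from zero on $\Ball_r$. Every limit of blow-ups has $\nabla a(0)\ne0$ and $\rho(0)=1$. So it satisfies \eqref{H1} and, by the argument just given, \eqref{H2}. By Lemma \ref{step} and \eqref{cpt} the blow-ups form a good set. Hence the tail is good.

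Suppose finally that $\nabla a(0)=0$. By \eqref{F1}, $e\ge-C|t|^4$, so the cubic part of $e$ vanishes. The second inequality in \eqref{F1} then gives $b=O(|t|^3)$. Thus $\rho(0)=0$ for (W2). Apply Lemma \ref{glue} with (W2). Every limit of blow-ups has $\eps=1$ and $\rho(0)=1$, so it satisfies \eqref{H2} or has $\nabla a(0)\ne0$. Both cases have been settled. By \eqref{cpt} the blow-ups form a good set, and so does a tail of the sequence.
\end{proof}

\begin{thm}\label{main}
Let $B\in\mathcal S^3$ be nonsingular and indefinite, and let $\Omega\subset\R^d$ be open. Every $C^\infty$ family $A:\Omega\to K_B$ has a selection that is locally $C^{1,1}$.
\end{thm}

\begin{proof}
We may take $B=B_3$. Local selections can be joined by a partition of unity, so it suffices to show that a single matrix problem is good. Subtracting $A_{11}B_3$, we assume that $A_{11}=0$. A quadratic form that vanishes on all isotropic vectors is a multiple of $B_3$. If its $(1,1)$ entry is zero, it is therefore zero.

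Consider first a convergent sequence of such problems whose limit has $A(0)\ne0$. By \eqref{iso} there is an isotropic $z$ with $z^TA(0)z>0$. By Witt's theorem, a constant congruence preserving $B_3$ makes $z=(0,0,1)^T$. For a tail of the sequence, the entry $A_{33}$ is then bounded below by a positive constant on a fixed ball. On this ball put $\tau=A_{13}/A_{33}$ and
\[
S=\begin{pmatrix}1&\tau&0\\0&1&0\\-\tau&-\tau^2/2&1\end{pmatrix}.
\]
Then $S^TB_3S=B_3$, $(S^TAS)_{13}=0$ and $(S^TAS)_{33}=A_{33}$. Hence
\[
S^TAS=A_{33}\,T(a,b,e)+\nu B_3,\qquad \I(A,B_3)=A_{33}\,\I(T(a,b,e),B_3)-\nu,
\]
where $a,b,e,\nu$ range over a bounded set of smooth functions. By \eqref{T} and Lemma \ref{scalar}, the tail is good. In particular, a single problem with $A(0)\ne0$ is good.

Now let $A(0)=0$. By \eqref{iso}, $z^T\partial_iA(0)z=0$ for all isotropic $z$. So $DA(0)=0$, and $\rho(0)=0$ for (W3). Apply Lemma \ref{glue} with (W3). Every limit of blow-ups has $\rho(0)=1$, so by the same argument it does not vanish at the origin. By the preceding paragraph and \eqref{cpt} the blow-ups form a good set. Hence $A$ is good.
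\end{proof}

The matrix $B$ may also vary. If $B(t)$ is smooth and nonsingular, the implicit function theorem gives, near each $t_0$, a smooth $S(t)$ with $S(t)^TB(t)S(t)=B(t_0)$. Theorems \ref{rule}, \ref{lip} and \ref{main} and a partition of unity then yield the following.

\begin{cor}\label{vary}
Let $A,B:\Omega\to\mathcal S^n$ be $C^\infty$ on an open set. Suppose that $B(t)$ is nonsingular and indefinite and that $\I(A(t),B(t))\ne\emptyset$ for all $t$. Then $A(t)+\mu(t)B(t)\succeq0$ for a function $\mu$ that is $C^\infty$ if $n=2$, locally $C^{1,1}$ if $n=3$, and locally Lipschitz if $n\ge4$.
\end{cor}

\section{Application for the GTRS}
Consider first the GTRS $\min\{x^TAx:x^TBx\le0\}$ with $B$ indefinite. By Mor\'e's optimality conditions \cite{More}, its optimal multipliers form the set $\I(A,B)\cap[0,\infty)$. Replacing $A$ by $A-kB$ shifts the interval by $k$. So the singletons in Theorem \ref{rule} become the unique multipliers of {\em hard-case} instances. For nonsingular $B$ and $n\ge3$, a change of size $\delta$ between two solvable instances can thus move the multiplier by a constant times $\delta^{2/3}$, and by a constant times $\delta^{1/2}$ if $\min(p,q)\ge2$. For singular $B$ the multiplier can jump. No change of algorithm removes this sensitivity.

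Next we consider certificates for a parametric GTRS. Let $f_t,g_t$ be quadratic polynomials on $\R^n$ whose coefficients are $C^\infty$ functions on an open set $\Omega$. Let $\ell\in C^\infty(\Omega)$ satisfy
\[
\ell(t)\le\inf\{f_t(x):g_t(x)\le0\}.
\]
Write $\bar A(t),\bar B(t)\in\mathcal S^{n+1}$ for the matrices of the homogenizations of $f_t-\ell(t)$ and $g_t$.

\begin{cor}
Suppose that, for every $t$, the matrix $\bar B(t)$ is nonsingular and $g_t$ takes a negative value. Then there is a locally Lipschitz function $\mu\ge0$ with
\[
f_t(x)+\mu(t)g_t(x)\ge\ell(t)\qquad\text{for all }x\in\R^n,\ t\in\Omega.
\]
For $n=1$ it can be chosen locally $C^{1,1}$. For every $n\ge2$ there are polynomial data in one parameter for which no such $\mu$ is differentiable.
\end{cor}

\begin{proof}
The admissible values of $\mu(t)$ form the interval $\I(\bar A(t)\oplus0,\bar B(t)\oplus1)$. It is nonempty by the S-lemma \cite{PT}. The matrix $\bar B(t)\oplus1$ is nonsingular and indefinite of order $n+2$, so Corollary \ref{vary} applies.

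For the last claim take
\[
f_t=-tx_1^2+x_2^2,\qquad g_t=x_1^2+2x_2+\sum_{i\ge3}x_i^2,\qquad\ell(t)=-t^2.
\]
The admissible values are $\max(t,0)\le\mu\le|t|$. So $\mu$ has a minimum at $0$, while its right derivative there is $1$.
\end{proof}

\section{Conclusion and remarks}
For indefinite $B$, the inertia of $B$ determines how regularly a point of $\I(A,B)$ can be chosen. When $B$ is nonsingular and $n\ge4$, the endpoints computed in \cite{NN} are locally Lipschitz along smooth families, and no other choice can guarantee $C^1$. When $B$ is nonsingular and $n=3$, a full derivative can be gained, but only by using the family rather than its individual pencils. When $B$ is singular, the interval can still be computed, but no choice from it is continuous on all of $K_B$.

Two finer questions remain open. For the signatures $(2,1)$ and $(2,2)$ the examples of Theorem \ref{lower} use three parameters, and we have not determined the best regularity for $d\le2$. Also, Theorem \ref{main} assumes $C^\infty$ data, and its compactness argument gives neither explicit constants nor the least number of derivatives required.

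\end{document}
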